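# Mixup Alignment Removes Nonlinear Spurious Invariants: Domain Generalization from Two Domains with Arbitrary Encoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Distribution alignment and domain augmentation are the two standard tools of domain generalization. Alignment has a basic weakness: a nonlinear encoder can turn a domain-variant feature into one whose law agrees on all sources but changes on the target. No finite number of source domains prevents this. We prove that augmentation does. Suppose the sources are aligned after multi-sample Mixup, separately for each vector of mixing weights. Then every continuous encoder, of any size, must factor through the linear features that are invariant across the sources. The sources may be arbitrary bounded distributions. The law of the mixing partners must satisfy a generic moment condition, which the learner can enforce. In particular, two generic domains eliminate all spurious invariant features in any dimension. The proof rests on a completeness theorem: up to finitely many polynomials, the Mixup laws of one generic distribution determine every continuous function on the convex hull of its support. We deduce a target risk bound with no dependence on network size, and a Hölder rate for analytic encoders. Neither alignment nor Mixup gives this guarantee alone.

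**Keywords:** Domain generalization, Domain invariance, Domain diversity, Mixup, Spurious invariant features

## 1. Introduction

A predictor trained on a few source domains is often deployed on a domain it has never seen. Domain generalization studies when such a predictor can be trusted (Blanchard et al., 2011; Muandet et al., 2013). Two approaches dominate practice. Domain-invariant representation learning makes the law of the representation agree across sources. Domain augmentation synthesizes further training domains from the available ones.

X. Wang et al. (2026) ask how these approaches interact. They divide the latent space into domain-invariant, spurious invariant and domain-variant features, where a spurious invariant feature is one whose law agrees on the sources but not on some target. They argue that alignment disposes of the variant features while augmentation reduces the spurious ones.

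Their features are fixed coordinates. With a nonlinear encoder, a further difficulty appears: alignment need not discard a variant feature, because it can recode that feature as a new spurious invariant. Such recodings exist for every finite collection of sources with densities. Collecting more domains therefore cannot make alignment a certificate for unrestricted encoders. Can augmentation do so, although it supplies no new data and does not know which features are spurious?

We show that it can. Our contributions are the following.

- **Completeness of Mixup.** We characterize when the laws of weighted averages of independent samples determine every continuous function up to a finite-dimensional space (Theorem 1).
- **Reduction to linear features.** Alignment after Mixup forces every continuous encoder to ignore the directions that all invariant linear features ignore (Theorem 2). No invertibility, reconstruction, pairing or independence assumption is used.
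- **A risk bound.** The gap between source and target risk is controlled by an invariance factor and a diversity factor, uniformly over Lipschitz encoders (Theorem 3). For analytic encoders the rate is a power of the alignment error (Theorem 6).
- **Complementarity.** With two generic sources the diversity factor is zero, whereas each method alone can fail with any number of sources (Theorems 4 and 5).

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 states the main results, Section 5 extends them, and Section 6 concludes. The appendices contain the proofs.

## 2. Related Work

### 2.1 Domain-Invariant Representation Learning

Guarantees for distribution matching usually restrict the encoder. Chen et al. (2022) show that logarithmically many Gaussian domains suffice for iterative matching with linear encoders. H. Wang et al. (2022) recover the invariant subspace from a constant number of domains using second moments. Ahuja et al. (2024) treat polynomial mixing and parametric classes of nonlinear maps, with a number of domains that grows with the dimension or the class.

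Kong et al. (2022) and Timilsina et al. (2026) allow general invertible mixing. They assume *domain variability*: any event not determined by the content has different probabilities in some two domains. Finitely many domains with densities cannot satisfy this condition (Theorem 5(a)). Theorem 7 proves it for the Mixup augmentations of two generic domains.

Some of these works allow the content to be a nonlinear function of the input. We need it to be linearly decodable at the layer where mixing occurs, and we leave the encoder unrestricted.

### 2.2 Domain Augmentation

Mixup (Zhang et al., 2018) trains on convex combinations of samples, and MixStyle (Zhou et al., 2024) mixes their feature statistics. Xu et al. (2020) and Lu et al. (2022) combine Mixup with alignment, and Shui et al. (2021) penalize the encoder's Jacobian at multi-sample mixtures. Yao et al. (2022) analyze selective Mixup for linear classifiers in a Gaussian model. Chidambaram et al. (2022) describe unrestricted minimizers of the supervised Mixup loss. Von Kügelgen et al. (2021) identify content from paired views that are known to share it. Our augmentation changes content and style alike, and our constraint uses neither pairs nor labels.

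### 2.3 Generalization Theory

Albuquerque et al. (2019), Sicilia et al. (2023) and X. Wang et al. (2026) bound the risk on an arbitrary target. Their bounds retain a term that depends on the unseen target. We work in the same framework and identify conditions under which that term vanishes.

The closest mathematical precedent is Friedman and Littman (1962), who convert a mean value property holding at every point and scale into differential equations. We use their conversion in Appendix B. In Theorem 1 the mean value property is available at only one point, and the main work is to propagate information away from it.

## 3. Preliminaries

### 3.1 Notations and Setup

The latent space is $\mathcal Z=\mathbb R^d$. It may be the input space or a fixed layer of a network. A domain is a law of a pair $(Z,Y)$ consisting of a latent vector and a label. The sources are indexed by $S=\{1,\dots,m\}$ with $m\ge2$, and $Z_s\sim D_s$ denotes the latent vector of source $s$. The pooled law is $\bar D=m^{-1}\sum_sD_s$.

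An encoder is a map $f$ into a Euclidean space of any dimension. Given a classifier $h$ and a loss $\ell$ with values in $[0,1]$, the risk in domain $t$ is $\varepsilon_t=E_t\,\ell(h(f(Z)),Y)$. We write $W_1$ for the Wasserstein distance and $f_\#$ for push-forward. A *form* is a homogeneous polynomial.

Mixup draws independent partners $X_1,X_2,\dots$ from a law $Q$, by default $\bar D$. We place the origin at the mean of $Q$.

**Assumption 1.** The convex hull $K$ of the support of $Q$ is compact and has nonempty interior. All source and target latent vectors lie in $K$.

**Assumption 2.** There is a subspace $\mathcal Z^\Gamma$ such that, with $\gamma$ the orthogonal projection of $Z$ onto it, $(\gamma,Y)$ has the same law in every source and target.

The learner does not know $\mathcal Z^\Gamma$. The rest of $Z$ may depend on $(\gamma,Y)$ in any way, and this dependence may change between domains.

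### 3.2 Alignment after Augmentation

**Definition 1 (Mixup alignment).** For a probability vector $\lambda=(\lambda_0,\dots,\lambda_r)$ of any finite length, let $D_{s,\lambda}$ be the law of
$$\lambda_0Z_s+\lambda_1X_1+\dots+\lambda_rX_r,$$
with independent summands. An encoder is *Mixup-aligned* if, for every $\lambda$, the law $f_\#D_{s,\lambda}$ does not depend on $s$.

Ordinary alignment is the single case $\lambda=(1)$. Only domains with the same weights are compared, because changing the weights changes the law of $\gamma$. Every function of $\gamma$ is Mixup-aligned.

## 4. Main Results

### 4.1 Tri-Space Decomposition for Nonlinear Encoders

We begin with a version of the decomposition of X. Wang et al. (2026) that does not refer to coordinates.

**Definition 2.** The cone of *invariant linear features* is
$$\mathcal C=\{k\in\mathbb R^d:\ k\cdot Z_s\text{ has the same law for all }s\in S\}.$$
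The domain-variant subspace is $\mathcal Z^\Xi=\mathcal C^\perp$. The spurious invariant subspace $\mathcal Z^\Phi$ is the orthogonal complement of $\mathcal Z^\Gamma$ in $\operatorname{span}\mathcal C$. Thus
$$\mathcal Z=\mathcal Z^\Gamma\oplus\mathcal Z^\Phi\oplus\mathcal Z^\Xi,\qquad z=\gamma+\phi+\xi .$$

This definition involves only linear features. To show that it governs all encoders, we need one condition on the partners.

**Definition 3 (Rich law).** Let $m_j(k)=E(k\cdot X_1)^j$. The law $Q$ is *rich* if there is $n_0\ge1$ such that every form of degree at least $n_0$ is a linear combination of products of the $m_j$.

**Remark.** The number of products of total degree $n$ grows faster than any power of $n$, while the forms of degree $n$ have dimension of order $n^{d-1}$. Richness should therefore be typical, and Theorem 4 confirms this.

**Theorem 1 (Completeness of Mixup).** *Under Assumption 1, let $\mathcal N$ be the space of continuous functions $g$ on $K$ such that*
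$$E\,g(\lambda_1X_1+\dots+\lambda_rX_r)=0$$
*for all probability vectors of all lengths. Then $\mathcal N$ is finite-dimensional if and only if $Q$ is rich. In that case it consists of polynomials of degree less than $n_0$.*

Appendix A gives the proof. Our central result follows from it.

**Theorem 2 (Reduction to linear features).** *Suppose Assumption 1 holds and $Q$ is rich. Let $f$ be a continuous Mixup-aligned encoder on $K$.*

*(a) If $z,z'\in K$ and $z-z'\in\mathcal Z^\Xi$, then $f(z)=f(z')$.*

*(b) If $f$ is differentiable at an interior point $z$, its Jacobian there is an aligned linear encoder: $Df(z)Z_s$ has the same law for all $s$.*

See Appendix B for the proof. The subspace in (a) cannot be enlarged, since for each $v\notin\mathcal Z^\Xi$ some Mixup-aligned linear feature varies along $v$.

**Corollary 1.** *If, in addition, Assumption 2 holds and $\mathcal Z^\Phi=\{0\}$, then a continuous encoder is Mixup-aligned if and only if it is a function of $\gamma$. Every classifier built on it has the same risk in all sources and targets.*

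### 4.2 Fine-Grained Target Domain Risk Bound

**Definition 4.** The *invariance factor* of an encoder is
$$R_{\rm inv}(f)=\sup_\lambda\max_{s,s'}W_1(f_\#D_{s,\lambda},f_\#D_{s',\lambda}).$$
The *diversity factor* $R_\Phi(s,t)$ is the total variation distance between the laws of $(\gamma+\phi,Y)$ in domains $s$ and $t$.

Under Assumption 2, the diversity factor is zero whenever $\mathcal Z^\Phi=\{0\}$.

**Theorem 3.** *Suppose Assumption 1 holds and $Q$ is rich. There is a nondecreasing function $\omega$, depending only on the sources and $Q$, with $\omega(\epsilon)\to0$ as $\epsilon\to0$ and the following property. If $f$ is 1-Lipschitz and $\ell(h(\cdot),y)$ is $\mathcal L$-Lipschitz for each $y$, then for every source $s$ and target $t$,*
$$|\varepsilon_t-\varepsilon_s|\le\underbrace{\mathcal L\,\omega(R_{\rm inv}(f))}_{\text{invariance}}+\underbrace{R_\Phi(s,t)}_{\text{diversity}}.\tag{1}$$
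*Moreover, for each $\eta>0$ there are a finite set of weight vectors and a positive tolerance, both independent of $f$, such that alignment within this tolerance on this set gives (1) with first term $\mathcal L\eta$.*

The proof is in Appendix C. The bound contains neither the number of parameters nor a divergence between source and target in the variant directions. The target may even be singular with respect to every source.

### 4.3 A Unified Analysis of Augmentation and Alignment

We next show that the hypotheses are typically met with two domains. Define the moment differences
$$\delta_{s,j}(k)=E(k\cdot Z_s)^j-E(k\cdot Z_1)^j .$$
Bounded laws are determined by their moments, so $\mathcal C$ is the common real zero set of these forms. Hence the following condition implies $\mathcal Z^\Phi=\{0\}$.

> $(\star)$ The ideal generated by the $\delta_{s,j}$ contains every form of sufficiently large degree that vanishes on $\mathcal Z^\Gamma$.

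To cover latent vectors lying on a curved manifold, consider the model $Z=G(c,v)$, with content $c$ and style $v$ ranging over cubes. The map $G$ is real-analytic near their product, and its image affinely spans $\mathbb R^d$. Take $\mathcal Z^\Gamma$ to be the linearly decodable content, that is, the set of $k$ for which $k\cdot G(c,v)$ does not depend on $v$. Call $m$ laws of $(c,v)$ *admissible* if they share the law of $c$.

**Theorem 4 (Two generic domains suffice).**

*(a) For any bounded sources whose supports together affinely span $\mathbb R^d$, there is a law $Q_0$ on $3d$ points of their convex hull such that $(1-\eta)\bar D+\eta Q_0$ is rich for all but finitely many $\eta\in(0,1)$.*

*(b) Fix $G$ as above and $m\ge2$. There is a set of admissible families, open in the weak topology and dense in total variation, on which $\bar D$ is rich and $(\star)$ holds.*

Appendix D proves both parts. Part (a) lets the learner enforce richness for any sources, including those with independent content and style. Part (b) shows that no adjustment is needed generically.

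**Theorem 5 (Neither method suffices alone).**

*(a) Suppose finitely many sources and a target have densities, and the target density is outside the linear span of the source densities. Then some binary measurable encoder has the same law in all sources and a different law in the target.*

*(b) For every $m\ge2$ and $0<\eta<1/3$, there are $m$ sources and a target, satisfying Assumptions 1 and 2 with rich $Q$ and $\mathcal Z^\Phi=\{0\}$, on which continuous predictors have the following risks under absolute loss.*

| Training rule | Target risk of every minimizer |
|---|---|
| Source risk, subject to ordinary alignment | $1$ |
| Worst-case supervised risk over all Mixup domains | at least $1-3\eta$ |
| Source risk, subject to Mixup alignment | $1/4$, the best possible from $\gamma$ |

Part (a) is a classical consequence of Lyapunov's convexity theorem. Both parts are verified in Appendix E.

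These results explain why the two methods complement each other. A small supervised loss on the Mixup domains is a family of inequalities, and inequalities pass only to nonnegative combinations of domains. Alignment is a family of equalities, and equalities pass to signed combinations. By Theorem 1, signed combinations of Mixup laws detect every continuous function outside a finite-dimensional space.

## 5. Theoretical Extensions

### 5.1 A Hölder Rate for Analytic Encoders

Let $K_\kappa$ be the set of points of $\mathbb C^d$ at distance less than $\kappa$ from $K$.

**Theorem 6.** *Suppose Assumption 1 holds and $Q$ is rich, and fix $\kappa>0$. There are $C,\theta>0$, depending only on the sources, $Q$ and $\kappa$, such that every encoder extending holomorphically to $K_\kappa$ with $|f|\le1$ satisfies*
$$|\varepsilon_t-\varepsilon_s|\le C\mathcal L\,R_{\rm inv}(f)^\theta+R_\Phi(s,t)$$
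*for all $h,s,t$ as in Theorem 3.*

Appendix F contains the proof. After rescaling its output, any network with analytic activations satisfies the hypothesis for some $\kappa$.

### 5.2 Measurable Encoders

X. Wang et al. (2026) allow any measurable map as an encoder. For generic sources with densities, our conclusion holds at this level of generality.

**Theorem 7.** *Suppose Assumptions 1 and 2 hold, $Q$ is rich, $(\star)$ holds and the sources have densities. Then every measurable Mixup-aligned encoder agrees almost everywhere on $K$ with a function of $\gamma$.*

This is proved in Appendix G.

### 5.3 Finite Samples

Let $\hat R_{\rm inv}$ be the invariance factor computed from empirical laws $\hat D_s$ and $\hat Q$. Coupling the summands separately gives
$$W_1(D_{s,\lambda},\hat D_{s,\lambda})\le\lambda_0W_1(D_s,\hat D_s)+(1-\lambda_0)W_1(Q,\hat Q).$$
Hence, simultaneously for all 1-Lipschitz encoders,
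$$|R_{\rm inv}(f)-\hat R_{\rm inv}(f)|\le2\max\Big\{W_1(Q,\hat Q),\ \max_sW_1(D_s,\hat D_s)\Big\}.$$
One sample from each source and from $Q$ thus controls the whole infinite family of augmented domains.

### 5.4 Discussion: The Role of the Hypotheses

Richness cannot simply be omitted. Take $d=1$, let $Z_1$ be uniform on $[0,1]$ and $Z_2$ uniform on $[-1,0]$, and let $Q=\bar D$. Then $\mathcal C=\{0\}$, but $f(z)=|z|$ is Mixup-aligned by symmetry.

Multi-sample mixing is also needed. If the sources and $Q$ are finitely supported and fewer than $d$ partners are used, all augmented points lie in finitely many simplices of dimension less than $d$. The encoder is unconstrained elsewhere in $K$. In particular, pairwise Mixup does not suffice in general when $d\ge2$.

## 6. Conclusion

Alignment after Mixup constrains an arbitrary continuous encoder to the information carried by invariant linear features. With two generic sources, this is exactly the linearly decodable content. Two consequences for algorithm design follow.

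- **Condition on the weights.** The domain discriminator should receive $\lambda$. Averaging over $\lambda$ first leaves finitely many domains, to which Theorem 5(a) applies.
- **Choose the mixing layer carefully.** Theorem 2 also removes truly invariant information that is not a function of invariant linear features.

The study has limitations.

- **Constants.** The modulus $\omega$ is obtained by compactness. We give no bound on the dimension dependence of $\omega$, $\theta$ or the number of partners needed.
- **Support.** Targets must lie in $K$, since Mixup places no constraint outside it.
- **Optimization.** The results describe what the objective certifies. They do not show that it can be optimized efficiently, or that it outperforms direct estimation of the invariant subspace.

## Appendix A. Proof of Theorem 1

The origin is interior to $K$. Let $\rho=\max_{x\in K}|x|$. For $g\in C(K)$ put
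$$\|g\|_Q=\sup\Big\{\Big|E\,g\Big(\sum_i\lambda_iX_i\Big)\Big|:\ \lambda_i\ge0,\ \sum_i\lambda_i\le1\Big\}.$$
Requiring $\sum_i\lambda_i=1$ gives the same supremum. Indeed, the missing weight can be spread equally over many further partners, whose contribution tends to zero by the law of large numbers. Thus $\mathcal N=\{g:\|g\|_Q=0\}$.

For a polynomial $p$, Taylor's formula gives
$$E\,p\Big(\sum_{i\le r}\lambda_iX_i\Big)=\sum_{j\in\mathbb N^r}\frac{\lambda^j}{j!}\,(m_{j_1}\cdots m_{j_r})(\partial)\,p(0).\tag{2}$$
If $Q$ is not rich, then in infinitely many degrees some nonzero form is annihilated by all the products in (2). Hence $\mathcal N$ is infinite-dimensional.

From now on $Q$ is rich. We treat polynomials, then continuous functions near the origin, and finally all of $K$. Let $U_1,U_2,\dots$ be uniform on $[0,1]$, independent of each other and of the partners.

**Lemma 1.** *There is $C_0\ge1$ such that every polynomial $p$ of degree at most $N$ satisfies*
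$$\sup_K|p-p_{<n_0}|\le C_0^N\|p\|_Q,$$
*where $p_{<n_0}$ is the part of $p$ of degree less than $n_0$.*

**Proof.** Fix $1\le j_1,\dots,j_r<2n_0$ with sum $n\le N$, so that $r\le n$. The polynomial $F(t)=E\,p(\sum_it_iX_i/r)$ has degree at most $N$ and is bounded by $\|p\|_Q$ on $[0,1]^r$.

Expand $F$ in products of the Chebyshev polynomials $T_l(2t_i-1)$. There are at most $\binom{N+r}{r}\le4^N$ terms, each with coefficient at most $2^r\|p\|_Q$ in absolute value. The absolute values of the coefficients of $T_l(2t-1)$ sum to $T_l(3)\le6^l$. Every monomial coefficient of $F$ is therefore bounded by $48^N\|p\|_Q$. By (2), together with $j!\le(2n_0)^n$ and $r^n\le e^nn!$,
$$|(m_{j_1}\cdots m_{j_r})(\partial)p(0)|\le(2en_0)^n\,n!\,48^N\|p\|_Q .$$

A monomial $k^\alpha$ of degree $n\ge n_0$ is a product of at most $n$ monomials with degrees in $[n_0,2n_0)$. There are finitely many of these, and each is a fixed combination of products of the $m_j$ with $j<2n_0$. So $k^\alpha$ is a combination of the products above, with coefficients of total absolute value at most $C_1^n$ for some constant $C_1$. Thus
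$$|\partial^\alpha p(0)|\le(2en_0C_1)^n\,n!\,48^N\|p\|_Q .$$
Multiply by $\rho^n/\alpha!$, use $\sum_{|\alpha|=n}n!/\alpha!=d^n$, and sum over $n_0\le n\le N$. ∎

**Lemma 2.** *There is $b\in(0,1/2]$, depending only on $Q$, such that every $g\in\mathcal N$ agrees on $bK$ with a polynomial of degree less than $n_0$.*

**Proof.** Scale $g$ and extend it continuously to $\mathbb R^d$ so that $|g|\le1$. Let $V=(2d)^{-1}\sum_{i\le2d}U_iX_i$.

With positive probability $X_1,\dots,X_d$ are linearly independent. Hence the law of each half of this sum dominates a nonzero measure with bounded density. The convolution of two such densities is continuous and nonzero. The law of $V$ therefore dominates $\pi_0$ times the uniform law on an axis-parallel cube of side $a$, for some $\pi_0,a>0$.

Take independent copies $V_1,\dots,V_r$, each drawn from that cube with probability $\pi_0$ and from the remainder otherwise. Put
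$$g_r(x)=E\,g\Big(x+\frac1{2r}\sum_{i\le r}V_i\Big).$$
Then $g_r\to g$ uniformly on $K/2$. The added partners have total weight at most $1/2$, so $\|g_r(b\,\cdot)\|_Q=0$ for $b\le1/2$.

Let $r=MN$. The probability that fewer than $N$ of the $V_i$ come from the cube is at most $2^N(1-\pi_0/2)^{MN}$. Fix an integer $M$ making this at most $(2C_0)^{-N}$ for all $N$. Let $\tilde g_r$ be the contribution of the complementary event to $g_r$.

On that event, $g$ is convolved with $N$ uniform laws on cubes of side $a/(2r)$. We use the standard device of placing one derivative on each cube (cf. Hörmander, 1990, Section 1.3). It shows that $\tilde g_r\in C^N$, with all derivatives of order $N$ bounded by $(4r/a)^N$. On $bK$, the function $\tilde g_r$ thus differs from its Taylor polynomial of degree $N-1$ by at most
$$\frac{(4r/a)^N(bd\rho)^N}{N!}\le\Big(\frac{4eMbd\rho}{a}\Big)^N .$$
Fix $b$ so that this is at most $(2C_0)^{-N}$.

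We have found a polynomial $p_N$ of degree at most $N$ within $2(2C_0)^{-N}$ of $g_r(b\,\cdot)$ on $K$. In particular $\|p_N\|_Q\le2(2C_0)^{-N}$. By Lemma 1, $p_N$ is within $2^{1-N}$ of a polynomial of degree less than $n_0$. These polynomials form a closed subspace of $C(K)$, so letting $N\to\infty$ proves the lemma. ∎

The next lemma supplies the passage to all of $K$. It uses peaking weighted polynomials, an idea familiar from potential theory (Saff and Totik, 1997).

**Lemma 3.** *Let $\bar X_r=r^{-1}\sum_{i\le r}U_iX_i$, $H\in C(K)$ and $\beta\in(0,1)$. Suppose that, for all large $r$, $E[H(\bar X_r)p(\bar X_r)]=0$ for every polynomial $p$ of degree at most $\beta r$. Then $H=0$.*

**Proof.** Let $I$ be the Cramér rate function of $U_1X_1$. It is lower semicontinuous, and it is finite and smooth on the interior of $K$ (Brown, 1986, Chapter 3). It is infinite elsewhere. To see this, take $x$ outside the interior and a supporting or separating vector $v$. Since $U_1X_1$ is almost surely interior to $K$, we have $v\cdot(U_1X_1-x)<0$ almost surely, and so $I(x)\ge-\log Ee^{tv\cdot(U_1X_1-x)}\to\infty$ as $t\to\infty$.

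Suppose $O=\{x\in\operatorname{int}K:H(x)\ne0\}$ is nonempty, and let $c=\inf_OI$. Then $I\ge c$ on the closure $\bar O$. The set $L=\{I\le c+1\}$ is a compact subset of the interior of $K$.

*Step 1: choice of a point.* Put $\eta=\beta/(60\rho^2)$. For $y\in L$, let $u_y(x)$ be the second-order Taylor polynomial of $I(x)-I(y)$ at $y$, plus $\eta|x-y|^2$. There are $\tau,C>0$, independent of $y\in L$, such that $|u_y|\le C$ on $K$ and
$$I(x)-I(y)\le u_y(x)\le I(x)-I(y)+2\eta|x-y|^2\quad\text{for }|x-y|\le\tau.\tag{3}$$
Choose $0<\epsilon\le\beta/4$ with $\epsilon+\epsilon\log(1+C/\epsilon)\le2\eta\tau^2$. Then choose $y\in O$ with $I(y)\le c+\epsilon$. On $\bar O$ we have $I(x)-I(y)\ge-\epsilon$.

*Step 2: a peaking polynomial.* Define
$$p_r(x)=\Big(1+\frac{u_y(x)}{\epsilon}\Big)^{2\lfloor\epsilon r/2\rfloor}\Big(1-\frac{|x-y|^2}{5\rho^2}\Big)^{\lfloor\beta r/4\rfloor}.$$
It has degree at most $\beta r$ and is nonnegative on $K$. Also, $p_r^{1/r}$ converges uniformly on $K$ to
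$$\varphi(x)=\Big|1+\frac{u_y(x)}\epsilon\Big|^\epsilon\Big(1-\frac{|x-y|^2}{5\rho^2}\Big)^{\beta/4},\qquad\varphi(y)=1 .$$

We claim that, for $x\in\bar O$,
$$\epsilon\log|1+u_y(x)/\epsilon|\le I(x)-I(y)+2\eta|x-y|^2 .$$
If $|x-y|\le\tau$, then $u_y(x)\ge-\epsilon$ by (3). The left side is then at most $u_y(x)$, and (3) gives the claim. If $|x-y|>\tau$, the left side is at most $\epsilon\log(1+C/\epsilon)\le2\eta\tau^2-\epsilon$, which again suffices.

The second factor of $\varphi$ is at most $e^{-3\eta|x-y|^2}$. Therefore
$$\varphi(x)e^{-I(x)}\le e^{-I(y)-\eta|x-y|^2}\qquad(x\in\bar O).\tag{4}$$

*Step 3: contradiction.* Let $B\subset K$ be an open ball of radius $\sigma$ about $y$ on which $H$ has constant sign and $|H|\ge|H(y)|/2$. We apply Cramér's theorem, which states that $\bar X_r$ satisfies the large deviation principle with rate $I$ (Dembo and Zeitouni, 1998, Theorem 2.2.30). Its lower bound, on arbitrarily small balls about $y$, gives
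$$\liminf_r\big(E[p_r(\bar X_r);\ \bar X_r\in B]\big)^{1/r}\ge e^{-I(y)} .$$
Cover $\bar O\setminus B$ by finitely many compact subsets on which $\varphi$ has arbitrarily small oscillation. The upper bound and (4) give
$$\limsup_r\big(E[p_r(\bar X_r);\ \bar X_r\in\bar O\setminus B]\big)^{1/r}\le e^{-I(y)-\eta\sigma^2}.$$
Since $H$ is bounded and vanishes outside $\bar O$, the contribution of $B$ dominates. Thus $E[H(\bar X_r)p_r(\bar X_r)]\ne0$ for large $r$, contrary to the hypothesis. ∎

**Completion of the proof.** Let $g\in\mathcal N$, and let $p$ be the polynomial from Lemma 2. The expression (2) is a polynomial in $\lambda$ that vanishes for nonnegative weights with $\sum_i\lambda_i\le b$. It vanishes identically, so $p\in\mathcal N$. After subtracting $p$, we may assume that $g=0$ on $bK$. We must show that $g=0$ on $K$.

Fix $w\in(0,1)$ and put $\beta=b(1-w)$. We claim that
$$g_\lambda(x):=E\,g\Big(x+\sum_{i\le r}\lambda_iX_i\Big)=0\quad\text{on }\beta K\tag{5}$$
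whenever $0\le\lambda_i\le\beta/2$ and $\sum_i\lambda_i\le w$.

The case $r=0$ is known. For the induction step, note that $g_\lambda((1-w)\,\cdot)\in\mathcal N$. By Lemma 2, $g_\lambda$ is a polynomial on $\beta K$. Conditioning on $X_r$ and using the induction hypothesis shows that it vanishes on $(\beta/2)K$. Hence it vanishes on $\beta K$.

Now let $H(x)=g(wx)$ and $r\ge2/\beta$. Condition on all the $U_i$ and on any set of at most $\beta r$ of the $X_i$. The conditioned terms contribute a point of $\beta K$ to $w\bar X_r$, so (5) shows that the conditional expectation of $H(\bar X_r)$ is zero. A polynomial of degree at most $\beta r$ in $\bar X_r$ is a sum of terms that each involve at most $\beta r$ indices. The hypothesis of Lemma 3 follows, and $g=0$ on $wK$. Let $w\to1$. ∎

## Appendix B. Proof of Theorem 2

**Step 1: a differential equation.** Let $g=\psi\circ f$, with $\psi$ continuous and scalar. For $t\in(0,1)$ define
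$$g_t(x)=\int g(tz+(1-t)x)\,d(D_s-D_1)(z),\qquad x\in K.$$
Mixup alignment says that $g_t\in\mathcal N$. By Theorem 1, the function $y\mapsto\int g(y+tz)\,d(D_s-D_1)(z)$ is a polynomial of degree less than $n_0$ on $(1-t)K$.

Let $\chi$ be a test function supported in the interior of $K$, and let $|\alpha|=n_0$. For all small $t>0$, integrating against $\partial^\alpha\chi$ gives
$$\int g(x)\int\partial^\alpha\chi(x-tz)\,d(D_s-D_1)(z)\,dx=0 .$$
Differentiate $j$ times at $t=0$. In the sense of distributions,
$$\partial^\alpha\delta_{s,j}(\partial)\,g=0\quad\text{in }\operatorname{int}K,\qquad|\alpha|=n_0.\tag{6}$$

By Hilbert's basis theorem, there is $J$ such that the $\delta_{s,j}$ with $j\le J$ already have real zero set $\mathcal C$. Put
$$P(k)=|k|^{2n_0}\sum_{s}\sum_{j\le J}|k|^{2(J-j)}\delta_{s,j}(k)^2.\tag{7}$$
This is a form of degree $\nu=2n_0+2J$ with real zero set $\mathcal C$. By (6), $P(\partial)(\psi\circ f)=0$ for every continuous $\psi$, real or complex. If $P\equiv0$, the theorem is trivial, so assume otherwise.

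**Step 2: part (a).** We use the following form of Holmgren's theorem (Hörmander, 1990, Theorem 8.6.8). Let $\Omega_1\subset\Omega_2$ be open and convex. Suppose every hyperplane whose normal $k$ satisfies $P(k)=0$, and which meets $\Omega_2$, also meets $\Omega_1$. Then a distribution solving $P(\partial)g=0$ in $\Omega_2$ and vanishing in $\Omega_1$ vanishes in $\Omega_2$.

Let $z,z'$ be interior points with $z'-z\in\mathcal Z^\Xi$. Suppose that $f_i(z)<c<f_i(z')$ for some coordinate $i$, and take $g=\max(f_i-c,0)$. Let $\Omega_1$ be a small ball about $z$ on which $g=0$, and let $\Omega_2=\Omega_1+[0,z'-z]\subset\operatorname{int}K$.

Every real zero of $P$ is orthogonal to $z'-z$, so the hyperplane condition holds. Hence $g(z')=0$, a contradiction. By symmetry $f(z)=f(z')$. For boundary points, apply this to $wz,wz'$ and let $w\uparrow1$.

**Step 3: part (b).** Fix a real vector $v$ and let $k=Df(z)^\top v$. Since $P$ is homogeneous, the functions
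$$y\mapsto\exp\big(i\,v\cdot(f(z+\epsilon y)-f(z))/\epsilon\big)$$
are annihilated by $P(\partial)$ on the unit ball for small $\epsilon$. They converge uniformly there to $e^{ik\cdot y}$. Thus $P(k)=0$ and $k\in\mathcal C$. Since $v$ is arbitrary, the Cramér–Wold theorem gives (b). ∎

## Appendix C. Proof of Theorem 3

Put
$$\operatorname{osc}(f)=\sup\{|f(z)-f(z')|:\ z,z'\in K,\ z-z'\in\mathcal Z^\Xi\}.$$
Couple domains $s$ and $t$ so that their values of $(\gamma+\phi,Y)$ agree with probability $1-R_\Phi(s,t)$. On this event the losses differ by at most $\mathcal L\operatorname{osc}(f)$, and otherwise by at most one. Hence
$$|\varepsilon_t-\varepsilon_s|\le\mathcal L\operatorname{osc}(f)+R_\Phi(s,t).\tag{8}$$

We have $\operatorname{osc}(f)=\sup_{|v|=1}\operatorname{osc}(v\cdot f)$, and projection does not increase $W_1$. It therefore suffices to bound the oscillation of scalar encoders.

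Enumerate the rational probability vectors and fix $\eta>0$. We claim that, for some $n$, every 1-Lipschitz scalar $u$ aligned within $1/n$ on the first $n$ vectors has $\operatorname{osc}(u)\le\eta$. Otherwise there are counterexamples $u_n$, normalized by $u_n(0)=0$. By the Arzelà–Ascoli theorem, a subsequence converges uniformly to some $u$ with $\operatorname{osc}(u)\ge\eta$. This limit is aligned for all rational weights, and hence for all weights by continuity. That contradicts Theorem 2(a).

The claim proves the last assertion of the theorem. It also shows that
$$\omega(\epsilon)=\sup\{\operatorname{osc}(u):\ u\text{ scalar and 1-Lipschitz},\ R_{\rm inv}(u)\le\epsilon\}$$
tends to zero with $\epsilon$. Now apply (8). ∎

## Appendix D. Proof of Theorem 4

Ranks do not change under complexification, so we work in $A=\mathbb C[k_1,\dots,k_d]$. Write $\mathfrak n_k$ for the maximal ideal of $k\in\mathbb C^d$. The following lemma is a version of the usual criterion of separating points and tangent vectors (cf. Hartshorne, 1977, II.7).

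**Lemma 4.**

*(i) Suppose a family of forms of positive degree separates the points of $\mathbb C^d$, and its gradients span $\mathbb C^d$ at every $k\ne0$. Then the algebra $R$ it generates contains all forms of large degree.*

*(ii) Let $\mathfrak b$ be the ideal of a subspace $E$. Suppose a family of forms has common zero set $E$, and its gradients span the annihilator of $E$ at every $k\in E\setminus\{0\}$. Then the ideal $\mathfrak a$ it generates contains all forms of large degree in $\mathfrak b$.*

**Proof.** (i) The only common zero is $0$. By the Nullstellensatz, finitely many of the forms generate an ideal containing all forms of large degree. Induction on degree shows that $A$ is a finite module over the algebra these forms generate. Hence $R$ is a finitely generated algebra and $A/R$ is a finite $R$-module.

By lying over, every maximal ideal of $R$ is $\mathfrak m=\mathfrak n_k\cap R$ for some $k$. If $k\neq0$, then $\mathfrak mA$ vanishes only at $k$ and spans $\mathfrak n_k/\mathfrak n_k^2$. Thus $\mathfrak mA=\mathfrak n_k$ and $A=R+\mathfrak mA$. By Nakayama's lemma, $A/R$ is supported only at the origin. It is therefore finite-dimensional, and being graded it vanishes in large degrees.

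(ii) For $k\ne0$ we have $\mathfrak b=\mathfrak a+\mathfrak n_k\mathfrak b$. If $k\notin E$, this follows from $\mathfrak a+\mathfrak n_k=A$. If $k\in E$, it holds because the gradient identifies $\mathfrak b/\mathfrak n_k\mathfrak b$ with the annihilator of $E$. So $\mathfrak b/\mathfrak a$ is supported only at the origin, and we conclude as in (i). ∎

Fix probability weights $q_a\propto2^a$ for $1\le a\le3d$. Their subset sums are distinct. A finitely supported measure on $\mathbb C$ is determined by its moments, by the Vandermonde determinant. Consequently,
$$\sum_aq_ax_a^j=\sum_aq_ay_a^j\ \text{ for all }j\ge1\quad\Longrightarrow\quad x_a=y_a\ \text{ for all }a.\tag{9}$$

**Step 1: a rich law.** Choose $z_1,\dots,z_{3d}$ in the image of $G$ so that, for every forest with $d$ edges on the indices, the edge vectors $z_a-z_{a'}$ are linearly independent.

This is possible for each individual forest. Order its vertices so that each has at most one earlier neighbor, and choose each point outside the proper affine subspace that would create a dependence. Each forest determinant is thus a nonzero analytic function of the parameters, so almost every choice works for all forests.

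It follows that any $d+1$ of the points are affinely independent. Also, for complex $k\ne0$, the graph joining indices with equal values of $k\cdot z_a$ has a spanning forest with at most $d-1$ edges. At least $d+2$ indices are therefore isolated in this graph.

Let $Q_0$ put mass $q_a$ at $z_a$, and center it. By (9), its moment forms separate points. Suppose a vector $w$ annihilates all their gradients at some $k\ne0$, so that
$$\sum_aq_a(w\cdot z_a)(k\cdot z_a)^{j-1}=0\qquad(j\ge1).$$
Then $w\cdot z_a=0$ at every isolated index, and hence $w=0$. By Lemma 4(i), $Q_0$ is rich.

**Step 2: a pair satisfying $(\star)$.** Take $z_a=G(c_a,v_a)$ and $z'_a=G(c_a,v'_a)$, and put $e_a=z'_a-z_a$. The possible differences span $(\mathcal Z^\Gamma)^\perp$. So, for almost every choice, any $d-\dim\mathcal Z^\Gamma$ of the $e_a$ form a basis of that space. We may also assume that the projections of the $z_a$ onto $\mathcal Z^\Gamma$ have the forest property in that subspace.

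Let source 2 put mass $q_a$ at $(c_a,v'_a)$, and let every other source put it at $(c_a,v_a)$. This family is admissible. Let $E$ be the complexification of $\mathcal Z^\Gamma$. By (9), the common zero set of the $\delta_{2,j}$ is $E$.

At $k\in E\setminus\{0\}$, the derivative of $\delta_{2,j}$ in direction $w$ is $j\sum_aq_a(w\cdot e_a)(k\cdot z_a)^{j-1}$. If all these derivatives vanish, then $w\cdot e_a=0$ at the isolated indices. There are at least $d$ of these, so $w\in E$. Lemma 4(ii) gives $(\star)$. By the binomial formula, the ideal in $(\star)$ does not depend on the choice of origin.

**Step 3: perturbation.** Richness follows once the products of moment forms span all degrees in $[n_0,2n_0)$. For $Q_0$, this is witnessed by finitely many nonzero minors. Their product $M_1$ is a polynomial in finitely many moments, and $M_1(Q)\ne0$ implies that $Q$ is rich.

Along $(1-\eta)\bar D+\eta Q_0$, the value of $M_1$ is a polynomial in $\eta$ that is nonzero at $\eta=1$. Taking $G$ in Step 1 to parametrize a cube inside the convex hull proves (a).

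For admissible families, all $\delta_{s,j}$ vanish on $\mathcal Z^\Gamma$. Hence $(\star)$ follows once the two ideals agree in a single positive degree. This is witnessed by a minor $M_2$, a polynomial in finitely many moments that is nonzero at the family of Step 2. The polynomial $M_1(\bar D)$ is nonzero when all sources equal the law of Step 1.

Admissible families form a convex set. So $M_1M_2$ is nonzero at some family on the segment joining these two. On the segment from any admissible family to that one, it has only finitely many zeros. Thus $\{M_1M_2\ne0\}$ is dense in total variation. It is weakly open because moments are weakly continuous on the cube. This proves (b). ∎

## Appendix E. Proof of Theorem 5

(a) By the Hahn–Banach theorem, there is a measurable $u$ with $|u|\le1/2$ whose mean is zero in every source and nonzero in the target. Lyapunov's convexity theorem implies that, for finitely many atomless measures, any $[0,1]$-valued function has the same integrals as some indicator. Apply it to $1/2+u$.

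(b) We use a noisy variant of the example in Appendix H of X. Wang et al. (2026), written in uncentered coordinates $Z=(\gamma,\xi)$. Let $Y$ be a fair bit, let $\gamma$ be $Y$ flipped with probability $1/4$, and let $V$ be an independent uniform variable on $[0,1]$. Choose distinct $\eta_s\in(0,\eta]$ and set
$$\xi=Y+\eta_sV\ \text{ in source }s,\qquad\xi=1-Y+\eta_1V\ \text{ in the target}.$$
The source means of $\xi$ differ, so $\mathcal C$ is the $\gamma$-axis. Take $Q$ from Theorem 4(a). Its extra points are convex combinations of source points and inherit the corresponding mixed labels.

Let $B=\mathbf 1\{\xi>1/2\}$. It equals $Y$ in the sources and $1-Y$ in the target. The target law of $Z$ is at most three times $D_1$. Every predictor $u$ with values in $[0,1]$ therefore satisfies
$$\varepsilon_t=1-E_t|u-B|\ge1-3\varepsilon_1.\tag{10}$$

Some continuous function of $\xi$ equals $Y$ in all sources. It is aligned and has zero source risk, so (10) gives the first row.

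The predictor $\min(\xi,1)$ is within $\eta$ of the mixed label in every Mixup domain. Source 1 is one of these domains, so every minimizer has $\varepsilon_1\le\eta$. Now (10) gives the second row.

The third row follows from Corollary 1, since the least risk of a function of $\gamma$ is $1/4$. ∎

## Appendix F. Proof of Theorem 6

By (8), it suffices to prove $\operatorname{osc}(u)\le C\epsilon^\theta$ for a scalar encoder $u$ with $R_{\rm inv}(u)\le\epsilon\le1$. Let $P$ and $\nu$ be as in (7), and let $g=u^i$ with $1\le i\le\nu$. Define
$$F(x,t)=\int g(x+tz)\,d(D_s-D_1)(z).$$
This function is holomorphic and bounded by $2$ on $\Omega=K_{\kappa/2}\times\{|t|<t_0\}$, where $t_0=\min(1/2,\kappa/(2\rho))$. Let $\tilde F$ be $F$ minus its Taylor polynomial in $x$ at $0$ of degree less than $n_0$. By Cauchy's estimates, $|\tilde F|\le C$ on $\Omega$.

Choose $b\le1/2$ with $2b\rho/\kappa\le1/(2C_0)$. The map $a\mapsto a^i$ is $\nu$-Lipschitz on $[-1,1]$. Filling the missing weight as in Appendix A, we obtain $\|F(b\,\cdot,t)\|_Q\le\nu\epsilon$ for real $t\in[0,t_0)$.

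On $K$, the function $F(b\,\cdot,t)$ is within $2(2C_0)^{-N}$ of its Taylor polynomial of degree $N$. For $N\ge n_0$, Lemma 1 gives
$$|\tilde F|\le\nu C_0^N\epsilon+4\cdot2^{-N}\quad\text{on }bK\times[0,t_0).$$
Optimizing $N$ bounds the right side by $C\epsilon^{\theta_1}$ for some $\theta_1>0$.

We now use the standard propagation of smallness, obtained by iterating the two-constants theorem. If a holomorphic function on a connected open set is bounded by $1$, and by $\eta$ on a fixed open real box, then on any fixed compact subset it is bounded by a fixed positive power of $\eta$. Apply this to $\tilde F/C$.

For $|\alpha|\ge n_0$ we have $\partial_x^\alpha\partial_t^j\tilde F(x,0)=\partial^\alpha\delta_{s,j}(\partial)g(x)$. Cauchy's estimates therefore give, for some $\theta_2>0$,
$$\sup_K|P(\partial)u^i|\le C\epsilon^{\theta_2},\qquad1\le i\le\nu .$$

At each $x\in K$, applying $P(\partial)$ to $(u-u(x))^\nu$ yields
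$$\nu!\,P(\nabla u(x))=\sum_{i=1}^\nu\binom\nu i(-u(x))^{\nu-i}\,P(\partial)u^i(x).$$
Hence $P(\nabla u)\le C\epsilon^{\theta_2}$ on $K$. Also $|\nabla u|\le1/\kappa$ there.

The projection $\pi_\Xi$ onto $\mathcal Z^\Xi$ vanishes on the real zeros of $P$. By Łojasiewicz's inequality, $|\pi_\Xi k|\le CP(k)^{\theta_3}$ for $|k|\le1/\kappa$, with $\theta_3>0$. Integrating $\nabla u$ along segments parallel to $\mathcal Z^\Xi$ proves the bound with $\theta=\theta_2\theta_3$. ∎

## Appendix G. Proof of Theorem 7

Let $g=\mathbf 1\{f_i>c\}$ with $c$ rational, extended by zero outside $K$. Because the sources have densities, the function $g_t$ of Appendix B is a rescaled convolution of a bounded function with an integrable one. It is therefore continuous, and the derivation of (6) applies unchanged.

Let $v\perp\mathcal Z^\Gamma$. By $(\star)$ and (6), all derivatives of sufficiently high order of the distribution $\partial_vg$ vanish. So $\partial_vg$ is a polynomial on the interior of $K$. On almost every line parallel to $v$, the function $g$ then agrees almost everywhere in $K$ with a polynomial. Since $g$ takes only the values $0$ and $1$, that polynomial is constant.

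Thus $\partial_vg=0$ for all $v\perp\mathcal Z^\Gamma$. As $K$ is convex, $g$ is almost everywhere a function of $\gamma$. The countably many functions $g$ determine $f$, which completes the proof. ∎
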